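# Asymptotically optimal preconditioned evaluation of the matrix exponential with a concentrated real pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric positive semidefinite, and let a preconditioner $B$ with $B\preceq A\preceq\kappa B$ be known, where $\kappa>1$ is fixed. We determine, to leading order as $\varepsilon\to0$, how many products with $A$ are needed to compute $\exp(-tA)\mathbf b$ to accuracy $\varepsilon$ for all $t$ in a fixed compact positive interval. The count is taken in exact arithmetic and in the worst case over all dimensions and spectra. It equals $\sum_k\log_+(E_k/\varepsilon)/\log(1/\rho)$, where $E_k$ is the best time-uniform error with $k$ shared complex poles and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For a single time this is $\log^2(1/\varepsilon)/(2\log(9.28903\ldots)\log(1/\rho))$. The lower bound holds for adaptive randomized algorithms that may use $B$ free of charge. The upper bound is attained with one concentrated real pole, by feeding the residuals of the inner solves back into later right-hand sides.

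## 1 Introduction

Many simulations of diffusive processes come down to evaluating $\exp(-tA)\mathbf b$. Here $A\in\mathbb R^{N\times N}$ is symmetric positive semidefinite, $\mathbf b$ is a unit vector, and $t$ ranges over an interval $T=[t_{\min},t_{\max}]$ with $t_{\min}>0$. To keep the work independent of $\|A\|$, one replaces the exponentials by rational functions with shared poles and solves one shifted system per pole. Güttel and Shao [13] studied approximants whose poles all sit at one point $\sigma<0$,

$$r_t(z)=\frac{P_t(z)}{(z-\sigma)^n},\qquad \deg P_t\le n,\tag{1}$$

and located the asymptotically best $\sigma$. Distinct real poles are treated in [14], and finer asymptotics for a repeated pole in [22].

With (1), all systems have the same real positive definite matrix. Counted in linear systems, this convenience has a price. For a single time the best convergence factor is $1/(1+\sqrt2)$, by Andersson [1], and separating the real poles does not help [5]. Free complex poles give the factor $1/\omega$ with $\omega=9.28903\ldots$, by Gonchar and Rakhmanov [12]. A comparison of the different kinds of poles in large-scale computations is proposed as future work in [13].

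In large problems the systems are often solved by preconditioned iteration, and their number then no longer measures the work. Nested schemes of this kind were developed in [8, 16]. With a preconditioner of fixed quality they need $O(\log(1/\varepsilon))$ solves of $O(\log(1/\varepsilon))$ iterations each, and the inner tolerances can be relaxed as the outer iteration proceeds [8, 19]. A single linear system needs only $O(\log(1/\varepsilon))$ iterations in total. Can the exponential be preconditioned equally well? If not, what is the least total work, and which poles achieve it? The lower bounds for products with $A$ in [7, 15, 17] concern the unpreconditioned problem and do not answer these questions.

We answer them in the following model. Fix $\kappa>1$ and put

$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

An algorithm is given $\mathbf b$ and a positive semidefinite matrix $B$ with $B\preceq A\preceq\kappa B$. It may do any measurable computation with these data in exact arithmetic, for example diagonalize $B$. It sees $A$ only through products with real vectors, which it may choose adaptively and at random. It *succeeds* if its outputs satisfy $\|\mathbf y_t-\exp(-tA)\mathbf b\|\le\varepsilon$ for all $t\in T$. Let $m^*(\varepsilon)$ be the least number of products with which some algorithm succeeds with probability at least $1/2$ on every such input, of every dimension.

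Let $E_k$ be the best time-uniform error with $k$ shared poles,

$$E_k=\inf_Q\ \sup_{t\in T}\ \inf_P\ \sup_{z\ge0}\Big|e^{-tz}-\frac{P(z)}{Q(z)}\Big|,$$

where $P,Q$ are real polynomials of degree at most $k$ and $Q$ has no zero on $[0,\infty)$. Define

$$\Sigma(\varepsilon)=\sum_{k\ge0}\log_+(E_k/\varepsilon).$$

We prove that, for fixed $\kappa$ and $T$,

$$m^*(\varepsilon)\sim\frac{\Sigma(\varepsilon)}{\log(1/\rho)}\qquad(\varepsilon\to0).\tag{2}$$

For a single time, $\Sigma(\varepsilon)\sim\log^2(1/\varepsilon)/(2\log\omega)$. Hence the second logarithm cannot be removed by any method in this model. Moreover, (2) is attained by an algorithm that uses only the concentrated pole in (1). To leading order, the advantage of complex poles is therefore available with a single real shift.

Several ingredients have earlier counterparts. The Hankel matrix of Chebyshev coefficients comes from Carathéodory–Fejér approximation [20]. Inexact Chebyshev iteration for one linear system was analyzed in [11]. Passing known errors forward through a triangular factorization is a form of noise shaping, and it is used for quantization in [6, 9]. The lower bound uses Gaussian conditioning as in [18], and Voiculescu's description of large Gaussian matrices by shifts on words [21].

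Section 2 states the general theorem and relates $\Sigma$ to a Hankel matrix. Section 3 gives the algorithm and Section 4 the matching lower bound. Section 5 evaluates the result for the exponential, and Section 6 concludes.

## 2 Optimal cost and shared poles

In Sections 2–4 we replace $e^{-tz}$ by any family of real functions $f_t$ on $[0,\infty)$ with $|f_t|\le1$, and define $m^*$, $E_k$ and $\Sigma$ accordingly. In these sections, constants written $C$ or $O(\cdot)$ depend only on $\kappa$.

**Theorem 2.1.** *Let $\kappa>1$, $0<\varepsilon<1$, $n\ge2$ and $\sigma<0$. Suppose that there are real functions $r_t$ of the form (1) with $|f_t(z)-r_t(z)|\le\varepsilon/2$ for all $z\ge0$ and $t\in T$. Put $\Lambda=n+\log(1/\varepsilon)$. Then*

$$m^*(\varepsilon)=\frac{\Sigma(\varepsilon)}{\log(1/\rho)}+O(n\log\Lambda).$$

*The upper bound is attained by a deterministic algorithm that approximately solves $n$ systems with the matrix $A-\sigma I$.*

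*Proof.* Combine Theorems 3.1 and 4.3 below. ∎

We keep these hypotheses until the end of Section 4. Rescaling $z$, $A$ and $B$ changes neither $m^*$ nor $E_k$, so we take $\sigma=-1$. With $x=x(z)=(1-z)/(1+z)$, expand

$$r_t(z)=\sum_{k=0}^nc_k(t)T_k(x),\qquad H_t=\big[c_{i+j+1}(t)\big]_{i,j=0}^{n-1},$$

where $c_k=0$ for $k>n$. We write $T_k$ and $U_k$ for the Chebyshev polynomials of the first and second kind.

The matrices $H_t$ form a bounded subset of a space of dimension $n$. Choose among them a basis of their span whose volume is at least half the supremum. By Cramer's rule there are times $t_1,\dots,t_n$, repeated if necessary, such that

$$H_t=\sum_{l=1}^n\beta_l(t)H_{t_l},\qquad|\beta_l(t)|\le2\qquad(t\in T).\tag{3}$$

Let $H$ be the $n^2\times n$ matrix obtained by stacking $H_{t_1},\dots,H_{t_n}$.

For an operator $X$ with singular values $s_1(X)\ge s_2(X)\ge\cdots$, put

$$h(X)=\sum_{k=1}^n\log\big(1+s_k(X)/\varepsilon\big).$$

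We will use repeatedly that $s_k(X)\le a\,(s_k(X')+\varepsilon)$ for all $k\le n$ implies $h(X)\le h(X')+n\log(1+a)$.

**Lemma 2.2.** *We have $h(H)=\Sigma(\varepsilon)+O(n\log n)$.*

*Proof.* Let $\widetilde E_k$ be the analogue of $E_k$ for the family $\{r_t\}$. Then $|E_k-\widetilde E_k|\le\varepsilon/2$, and $E_k\le\varepsilon/2$ for $k\ge n$. It therefore suffices to prove

$$\frac{\widetilde E_k}{4n^2}\le s_{k+1}(H)\le2n^{3/2}\widetilde E_k\qquad(0\le k<n).\tag{4}$$

Bounded approximants with a common denominator of degree at most $k$ in $z$ correspond to approximants $P/Q$ of type $(k,k)$ in $x$, with $Q\ne0$ on $[-1,1]$. Put $x=(\zeta+\zeta^{-1})/2$.

The polynomial $\zeta^kQ(x)$ has exactly $k$ zeros in $|\zeta|<1$ and none on the unit circle. Let $\sum_ip_i\zeta^i$ be the monic polynomial with these $k$ zeros. Its product with $P/Q$ is analytic in the closed disk. Hence the Chebyshev coefficients $\tilde c_j$ of $P/Q$ satisfy $\sum_ip_i\tilde c_{i+j}=0$ for $j\ge1$, whatever $P$ is. The stacked Hankel matrix of the approximants thus has rank at most $k$. Each of its $n^3$ entries differs from that of $H$ by at most twice the approximation error. This proves the right inequality in (4).

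For the left inequality, consider the column vector $g(\zeta)$ with entries $g_l=\sum_{j=1}^nc_j(t_l)\zeta^{-j}$. It is a stable transfer function with one input and Hankel singular values $s_j(H)$. We use the error bound for balanced truncation [10], transferred to the disk. It provides a real proper rational $\tilde g$ of McMillan degree at most $k$, with poles in $|\zeta|<1$, such that

$$\|g(\zeta)-\tilde g(\zeta)\|\le2\sum_{j>k}s_j(H)\qquad(|\zeta|=1).$$

The entries of $\tilde g$ have a common denominator of degree at most $k$. So the functions $(\tilde g_l(\zeta)+\tilde g_l(\zeta^{-1}))/2$ are of type $(k,k)$ in $x$, with a common denominator. They approximate $r_{t_l}-c_0(t_l)$ within $2ns_{k+1}(H)$. Combining them with the coefficients in (3) and adding $c_0(t)$ approximates $r_t$ within $4n^2s_{k+1}(H)$. ∎

We also need two elementary identities. Put $\theta_0=1/2$, $\theta_j=1$ for $j\ge1$, and $T_{-1}=0$, so that $T_{j+1}=2\theta_jxT_j-T_{j-1}$ for $j\ge0$. First,

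$$a_{-1}=a_0=0,\quad a_{j+1}=2xa_j-a_{j-1}+\phi_j\quad\Longrightarrow\quad a_k=\sum_{j<k}U_{k-1-j}(x)\phi_j.\tag{5}$$

Second, write $p[x,x']=(p(x)-p(x'))/(x-x')$. Applying (5) to $a_k=T_k[x,x']$ shows that, for $p=\sum c_kT_k$,

$$p[x,x']=2\sum_{i,j\ge0}c_{i+j+1}\,U_i(x)\,\theta_jT_j(x').\tag{6}$$

## 3 Numerical evaluation of the approximants

### 3.1 Rational Chebyshev recurrence with residual feedback

Put $K=I+A$, $X=2K^{-1}-I$ and $\|\mathbf v\|_*=\|K^{-1/2}\mathbf v\|$. Then $\|X\|\le1$ and $\|K^{-1}\mathbf v\|\le\|\mathbf v\|_*\le\|\mathbf v\|$.

We solve $K\mathbf x=\mathbf v$ by conjugate gradients (CG) with preconditioner $I+B$, starting from zero. Since $I+B\preceq K\preceq\kappa(I+B)$, the standard CG estimate shows that $m$ products with $A$ give an iterate $\mathbf x$ with

$$\|K\mathbf x-\mathbf v\|_*\le2\rho^m\|\mathbf v\|_*.\tag{7}$$

They also give the residual $K\mathbf x-\mathbf v$. Its effect on the result can therefore be partly cancelled by later solves. The weights for doing so come from the $n\times n$ matrix

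$$G=I+\varepsilon^{-2}H^{\mathsf T}H.$$

Let $L=[L_{jl}]_{j,l=0}^{n-1}$ be the unit lower triangular matrix with

$$L^{\mathsf T}GL=\operatorname{diag}(\delta_0^2,\dots,\delta_{n-1}^2),\qquad\delta_l>0.$$

Its columns arise from Gram–Schmidt orthogonalization of the unit vectors in the $G$-inner product, in reverse order. Neither $L$ nor the $\delta_l$ depend on $A$, $B$ or $\mathbf b$. The definition of $G$ and (3) give

$$|L_{jl}|\le\delta_l,\qquad|(H_tL)_{il}|\le2n\varepsilon\delta_l,\qquad\prod_l\delta_l^2=\det G.\tag{8}$$

**Algorithm.** Put $\eta=1/(16n^4)$, $\mathbf u_{-1}=0$ and $\mathbf u_0=\mathbf b$. For $j=0,\dots,n-1$:

1. Form $\mathbf v_j=\theta_j\mathbf u_j+\sum_{l<j}L_{jl}\mathbf e_l$.
2. Apply $m_j=\lceil\log(4\delta_j/\eta)/\log(1/\rho)\rceil$ preconditioned CG steps to $K\mathbf x=\mathbf v_j$. Call the result $\mathbf x_j$, and store $\mathbf e_j=K\mathbf x_j-\mathbf v_j$.
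3. Set $\mathbf u_{j+1}=4\mathbf x_j-2\theta_j\mathbf u_j-\mathbf u_{j-1}$.

For each required $t$, return $\mathbf y_t=\sum_{k=0}^nc_k(t)\mathbf u_k$.

With exact solves this is a rational Chebyshev recurrence as in [13, Section 3.1]. The feedback in step 1 adds $n(n-1)/2$ vector updates.

### 3.2 Error and cost

**Theorem 3.1.** *Under the hypotheses of Theorem 2.1, the algorithm satisfies $\|\mathbf y_t-f_t(A)\mathbf b\|\le\varepsilon$ for all $t\in T$. It uses at most $\Sigma(\varepsilon)/\log(1/\rho)+O(n\log n)$ products with $A$.*

*Proof.* Put $\mathbf w_j=\sum_{l\le j}L_{jl}\mathbf e_l$. Then $\mathbf x_j=K^{-1}(\theta_j\mathbf u_j+\mathbf w_j)$, so

$$\mathbf u_{j+1}=2\theta_jX\mathbf u_j-\mathbf u_{j-1}+4K^{-1}\mathbf w_j.$$

By (5),

$$\mathbf u_k=T_k(X)\mathbf b+4\sum_{j<k}U_{k-1-j}(X)K^{-1}\mathbf w_j.\tag{9}$$

We claim that $\|\mathbf e_j\|_*\le\eta/\delta_j$. Suppose this holds for all indices below $j$. By (8), $\|\mathbf w_l\|_*\le n\eta$ for $l<j$. Since $\|U_i(X)\|\le n$ for $i<n$, equation (9) gives $\|\mathbf u_j\|\le1+4n^3\eta$. Hence $\|\mathbf v_j\|_*\le1+4n^3\eta+n\eta\le2$. The claim follows from (7) and the choice of $m_j$.

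Now multiply (9) by $c_k(t)$ and sum over $k$. This gives

$$\mathbf y_t-r_t(A)\mathbf b=4\sum_{i,l=0}^{n-1}(H_tL)_{il}\,U_i(X)K^{-1}\mathbf e_l.$$

By (8), the norm of the right side is at most $4n^2\cdot2n\varepsilon\cdot n\cdot\eta=\varepsilon/2$. This proves the error bound.

Finally,

$$\sum_jm_j\le\frac{\frac12\log\det G+n\log(64n^4)}{\log(1/\rho)}+n.$$

We have $\frac12\log\det G\le h(H)$, so Lemma 2.2 completes the proof. ∎

## 4 Verifying optimality

The hard input is a Gaussian perturbation of a diagonal matrix with one very large eigenvalue of high multiplicity. We first study its infinite-dimensional limit, and then return to matrices.

### 4.1 A model operator

Let $\mathcal X$ be the real Hilbert space with orthonormal basis $[\mathsf w]_p$. Here $\mathsf w$ is a nonempty word in the letters $0,1,\dots,n$, and $p=1,2,\dots$ labels a copy. We write $[\mathsf w]=[\mathsf w]_1$.

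Let $S_i[\mathsf w]_p=[i\mathsf w]_p$. The $S_i$ are isometries with mutually orthogonal ranges, and every $S_i^*$ annihilates all one-letter words. For a small $\gamma>0$, put

$$\gamma_1=\dots=\gamma_n=\gamma,\qquad\gamma_0=\sqrt{1-n\gamma^2},\qquad S=\sum_{i=0}^n\gamma_iS_i.$$

Then $S$ is an isometry too.

Let $\mathcal D$ multiply each basis vector by $d_i$, where $i$ is its first letter. We take

$$d_i=\tan^2(\vartheta_i/2),\qquad\vartheta_i=\frac{(2i-1)\pi}{2n}\qquad(1\le i\le n),$$

and choose $d_0\ge\gamma^{-2}$ below. Define

$$\mathcal C=(1+\rho^2)I-\rho(S+S^*),\qquad\mathcal A=\mathcal D^{1/2}\mathcal C\mathcal D^{1/2},\qquad\mathbf b_\infty=n^{-1/2}\sum_{j=1}^n[j].$$

The spectrum of $\mathcal C$ lies in $[(1-\rho)^2,(1+\rho)^2]$. Let $Y:\mathbb R^{n^2}\to\mathcal X$ be the operator with columns

$$S_i^*\,r_{t_l}(\mathcal A)\mathbf b_\infty\qquad(1\le i,l\le n).$$

**Lemma 4.1.** *Let $\gamma=c\Lambda^{-6}$ with a sufficiently small $c=c(\kappa)>0$, and let $d_0$ be sufficiently large. Then*

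$$s_k(Y)\ge\Lambda^{-C}s_k(H)\quad(1\le k\le n),\qquad\|S_0^*\mathcal CY\|\le\varepsilon.$$

*Proof.* **Step 1: the resolvent.** Fix $s>0$ and $1\le j\le n$. By the intermediate value theorem there is $a\in[1,1+\rho^2]$ with

$$a=1+\rho^2-\rho^2\sum_{i=0}^n\frac{\gamma_i^2}{a+s/d_i}.\tag{10}$$

Put $g_i=1/(ad_i+s)$, $\lambda_i=\rho\gamma_id_ig_i$ and $V=\sum_i\lambda_iS_i$. Then $\|V\|\le\rho$, so we may define

$$\mathbf x=\sqrt{d_j}\,g_j\,(I-V)^{-1}[j].$$

We have $\mathbf x=\sqrt{d_j}g_j[j]+\sum_i\lambda_iS_i\mathbf x$ and $S_i^*\mathbf x=\lambda_i\mathbf x$. Thus (10) gives $\mathcal C\mathbf x=a\mathbf x-\rho S\mathbf x$. Since $(a+s/d_i)\lambda_i=\rho\gamma_i$, it follows that

$$(\mathcal C+s\mathcal D^{-1})\mathbf x=d_j^{-1/2}[j].\tag{11}$$

Consequently $\mathbf y=(\mathcal A+s)^{-1}[j]$ is given by

$$\mathbf y=\mathcal D^{-1/2}\mathbf x=g_j[j]+\rho\sum_{i=0}^n\gamma_i\sqrt{d_i}\,g_i\,S_i\mathbf x.\tag{12}$$

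**Step 2: the second assertion.** By (11), $S_0^*\mathcal C\mathbf x=-(s/d_0)S_0^*\mathbf x$. By (12), $S_i^*\mathbf y$ is a multiple of $\mathbf x$. Also $\mathcal A\mathbf y=[j]-s\mathbf y$ and $S_i^*[j]=0$. Therefore

$$S_0^*\mathcal CS_i^*(\mathcal A+s)^{-1}[j]=d_0^{-1}S_0^*S_i^*\mathcal A(\mathcal A+s)^{-1}[j].$$

Differentiate repeatedly at $s=1$ and take linear combinations. For every $r$ of the form (1) we obtain

$$S_0^*\mathcal CS_i^*r(\mathcal A)\mathbf b_\infty=d_0^{-1}S_0^*S_i^*\mathcal A\big(r(\mathcal A)-r(\infty)\big)\mathbf b_\infty.$$

The right side has norm at most $d_0^{-1}\sup_{z\ge0}|z(r(z)-r(\infty))|$. The supremum is finite and independent of $d_0$, so the second assertion holds for large $d_0$.

**Step 3: the spectral measures.** Let $\nu_j$ be the spectral measure of $[j]$ with respect to $\mathcal A$. We show that it is concentrated near $d_j$. Take $s=1$. Then $d_ig_i^2\le\min(1,1/d_i)$ and $\|\mathbf x\|\le C$, so (12) gives

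$$\|\mathbf y-g_j[j]\|^2\le C(n\gamma^2+1/d_0).$$

Keeping only the term $i=0$ in (10) gives $a-1\le\rho^2(a-1+n\gamma^2+1/d_0)$. Hence $|g_j-(1+d_j)^{-1}|\le a-1\le Cn\gamma^2$. As $x(d_j)=\cos\vartheta_j$, we conclude that

$$\int|x(z)-\cos\vartheta_j|\,d\nu_j(z)\le2\Big\|\mathbf y-\frac{[j]}{1+d_j}\Big\|\le C\sqrt n\,\gamma.\tag{13}$$

**Step 4: the first assertion.** For every $s>0$, equation (12) shows that

$$g_j=\int\frac{d\nu_j(z)}{z+s},\qquad\langle[ij],\mathbf y\rangle=\rho\gamma\sqrt{d_id_j}\,g_ig_j\qquad(1\le i,j\le n).$$

The divided difference of $1/(z+s)$ is $-1/((z+s)(z'+s))$. Moreover, $\mathcal A$ preserves the last letter of a word. Differentiating in $s$ as before, we obtain

$$\langle[ij],r_t(\mathcal A)\mathbf b_\infty\rangle=-\frac{\rho\gamma}{\sqrt n}\sqrt{d_id_j}\iint r_t[z,z']\,d\nu_i(z)\,d\nu_j(z').$$

Now use (6) and $(x-x')/(z-z')=-(1+x)(1+x')/2$. The matrix of these inner products equals $\rho\gamma n^{-1/2}\Phi H_t\Psi^{\mathsf T}$, where, for $0\le k<n$,

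$$\Phi_{ik}=\sqrt{d_i}\int(1+x)U_k(x)\,d\nu_i,\qquad\Psi_{ik}=\sqrt{d_i}\int(1+x)\theta_kT_k(x)\,d\nu_i.$$

If each $\nu_i$ were the point mass at $d_i$, these entries would be $\sin((k+1)\vartheta_i)$ and $\sin\vartheta_i\cdot\theta_k\cos(k\vartheta_i)$. By discrete orthogonality and $\sin\vartheta_i\ge1/n$, both matrices would then have smallest singular value at least $1/(2\sqrt n)$.

By Markov's inequality, the integrands have Lipschitz constant at most $2n^3$ as functions of $x$. Also $\sqrt{d_i}\le2n$. By (13), the true matrices differ from the ideal ones by at most $Cn^{11/2}\gamma$ in norm. For small $c$, their smallest singular values are thus at least $1/(4\sqrt n)$.

The rows of $Y$ that belong to $[1],\dots,[n]$ form the transpose of $\rho\gamma n^{-1/2}(I\otimes\Phi)H\Psi^{\mathsf T}$. Hence $s_k(Y)\ge\rho\gamma\,s_k(H)/(16n^{3/2})$. ∎

### 4.2 A determinant inequality

Fix $\gamma$ and $d_0$ as in Lemma 4.1. Call orthonormal vectors $\mathbf v_1,\dots,\mathbf v_m\in\mathcal X$ a *chain* if

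$$S_i^*\mathbf v_j\in\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_{j-1}\}\qquad\text{for all }i,j.$$

We will see that $m$ queries correspond to a chain of length $m$.

**Lemma 4.2.** *Let $\mathcal V$ be the span of a chain of length $m$. Suppose that $\hat{\mathbf y}_1,\dots,\hat{\mathbf y}_n\in\mathcal X$ satisfy*

$$S_i^*\hat{\mathbf y}_l\in\mathcal V,\qquad\|\hat{\mathbf y}_l-r_{t_l}(\mathcal A)\mathbf b_\infty\|\le2\varepsilon\qquad\text{for all }i,l.$$

*Then $m\ge\Sigma(\varepsilon)/\log(1/\rho)-Cn\log\Lambda$.*

*Proof.* Consider the operator

$$\Theta=(I-\rho S_0^*)^{-2}S_0^*\mathcal C=(I-\rho S_0^*)^{-2}\big((1+\rho^2)S_0^*-\rho\gamma_0I-\rho S_0^*S^*\big).$$

If $S$ is replaced by $S_0$ in $\mathcal C$, then $\Theta$ becomes $(I-\rho S_0^*)^{-1}(S_0^*-\rho I)$. This is a contraction by von Neumann's inequality. Since $\|S-S_0\|\le\sqrt{2n}\,\gamma$, we have $\|\Theta\|\le1+C\sqrt n\,\gamma$.

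Each $S_i^*$ leaves $\mathcal V$ invariant and is strictly triangular in the basis given by the chain. Hence $\Theta$ leaves $\mathcal V$ invariant, and its restriction $\Theta_{\mathcal V}$ satisfies

$$|\det\Theta_{\mathcal V}|=(\rho\gamma_0)^m.$$

Let $\widehat Y:\mathbb R^{n^2}\to\mathcal V$ have the columns $S_i^*\hat{\mathbf y}_l$, $1\le i,l\le n$. Because $\sum_iS_iS_i^*\preceq I$, we have $\|\widehat Y-Y\|\le2\sqrt n\,\varepsilon$. Lemma 4.1 now gives

$$\|\Theta\widehat Y\|\le C\sqrt n\,\varepsilon,\qquad h(\widehat Y)\ge h(H)-Cn\log\Lambda.$$

On $\mathcal V$ we therefore have

$$\Theta_{\mathcal V}\Big(I+\frac{\widehat Y\widehat Y^*}{\Lambda^2\varepsilon^2}\Big)\Theta_{\mathcal V}^*\preceq\Big(\|\Theta\|^2+\frac{Cn}{\Lambda^2}\Big)I\preceq\Big(1+\frac C\Lambda\Big)I.$$

Taking determinants and logarithms yields

$$h(\widehat Y)-Cn\log\Lambda\le m\big(\log(1/\rho)+C/\Lambda\big).$$

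We may assume $m\le\Sigma(\varepsilon)/\log(1/\rho)$. Since $\Sigma(\varepsilon)\le n\log(1/\varepsilon)\le n\Lambda$, the term $Cm/\Lambda$ is then $O(n)$. Lemma 2.2 finishes the proof. ∎

### 4.3 From the model to matrices

**Theorem 4.3.** *Assume the hypotheses of Theorem 2.1. Suppose that a randomized algorithm uses at most $m$ products with $A$, and succeeds on all admissible inputs with probability bounded away from zero. Then $m\ge\Sigma(\varepsilon)/\log(1/\rho)-Cn\log\Lambda$.*

*Proof.* All parameters above, and $m$, stay fixed while $N\to\infty$. We write $o(1)$ for quantities that tend to zero in probability.

**The input.** Split $\mathbb R^N=F_0\oplus\dots\oplus F_n$ orthogonally, with $\dim F_i/N\to\gamma_i^2$. Let $P_i$ be the projector onto $F_i$, and put $D=\sum_id_iP_i$. Choose unit vectors $\mathbf b_j\in F_j$ for $1\le j\le n$.

Let $W$ be a symmetric matrix with independent centered Gaussian entries on and above the diagonal. The variance is $\varsigma_N^2/N$ off the diagonal and twice that on it. Since $\|W\|/\varsigma_N\to2$ in probability, we can let $\varsigma_N\uparrow1$ so slowly that $\|W\|\le2$ with probability tending to one. Set

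$$A=D^{1/2}\big((1+\rho^2)I-\rho W\big)D^{1/2},\qquad B=(1-\rho)^2D,\qquad\mathbf b=n^{-1/2}\sum_{j=1}^n\mathbf b_j.$$

If $\|W\|\le2$, then $B\preceq A\preceq\kappa B$.

**The queries.** Condition on the random seed of the algorithm. The estimates below are uniform in that seed. Since $D$ is known and invertible, a product with $A$ is equivalent to a product with $W$. We may assume that the algorithm computes $W\mathbf q_1,\dots,W\mathbf q_m$ for orthonormal vectors $\mathbf q_j$. It then outputs $\mathbf y_l$ for the time $t_l$.

Choose polynomials $p_l$ within $\varepsilon/8$ of $r_{t_l}$ on $[0,4\max_id_i]$, and let $m'$ bound their degrees. For the analysis, we append $m'$ further orthonormal queries after the output has been made. We choose them so that the span of all queries contains $D^{1/2}A^k\mathbf b$ for $0\le k<m'$.

Let $\Pi_j$ project onto the orthogonal complement of $\mathbf q_1,\dots,\mathbf q_{j-1}$. For a fixed subspace, the compression of $W$ to its complement is independent of the action of $W$ on the subspace. By induction on $j$, as in [18], the vector $\mathbf w_j=\Pi_jW\mathbf q_j$ is therefore centered Gaussian given the earlier answers. Its conditional covariance is $\varsigma_N^2N^{-1}(\Pi_j+\mathbf q_j\mathbf q_j^{\mathsf T})$. This has two consequences:

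- $\|P_i\mathbf w_j\|=\gamma_i+o(1)$.
- The projection of $\mathbf w_j$ onto any subspace of bounded dimension that is determined by the earlier answers is $o(1)$.

**An embedding into the model.** We build a growing subspace $\mathcal U\subset\mathbb R^N$, invariant under all $P_i$, and an isometry $J:\mathcal U\to\mathcal X$ with $JD=\mathcal DJ$. Initially $\mathcal U=\operatorname{span}\{\mathbf b_j\}$ and $J\mathbf b_j=[j]$.

To *admit* a vector $\mathbf v$ means the following. For each $i$, take the component of $P_i\mathbf v$ orthogonal to $\mathcal U$. If it is nonzero, normalize it, adjoin it to $\mathcal U$, and map it to $[i]_p$ in a copy $p$ not used before.

Before query $j$, admit $\mathbf q_j$ and put $\mathbf v_j=J\mathbf q_j$. After the answer, take for each $i$ the component of $P_i\mathbf w_j$ orthogonal to $\mathcal U$, which is almost surely nonzero for large $N$. Normalize it, adjoin it, and map it to $S_i\mathbf v_j$. Between queries $m$ and $m+1$, also admit $\mathbf y_1,\dots,\mathbf y_n$.

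The $\mathbf v_j$ are orthonormal. So the vectors $S_i\mathbf v_j$ and the one-letter words form an orthonormal family, and $J$ remains an isometry. It intertwines $D$ and $\mathcal D$ because $\mathcal DS_i=d_iS_i$.

When $\mathbf q_j$ has just been admitted, the range of $J$ is spanned by one-letter words and the vectors $S_i\mathbf v_k$ with $k<j$. Hence the $\mathbf v_j$ form a chain. In the same way,

$$S_i^*J\mathbf y_l\in\mathcal V:=\operatorname{span}\{\mathbf v_1,\dots,\mathbf v_m\}.$$

**Comparison.** The two Gaussian estimates give $J\mathbf w_j=S\mathbf v_j+o(1)$. By the symmetry of $W$,

$$W\mathbf q_j=\mathbf w_j+\sum_{k<j}\langle\mathbf w_k,\mathbf q_j\rangle\mathbf q_k.$$

By the chain property, $S^*\mathbf v_j=\sum_{k<j}\langle S\mathbf v_k,\mathbf v_j\rangle\mathbf v_k$. Therefore

$$JW\mathbf q_j=(S+S^*)\mathbf v_j+o(1)\qquad(1\le j\le m+m').$$

Induction on $k$ now gives $JA^k\mathbf b=\mathcal A^k\mathbf b_\infty+o(1)$ for $k\le m'$. In particular, $Jp_l(A)\mathbf b=p_l(\mathcal A)\mathbf b_\infty+o(1)$.

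If $\|W\|\le2$ and the algorithm succeeds, it follows that

$$\|J\mathbf y_l-r_{t_l}(\mathcal A)\mathbf b_\infty\|\le\varepsilon+\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon8+o(1).$$

For large $N$, the hypotheses of Lemma 4.2 thus hold with positive probability, with $\hat{\mathbf y}_l=J\mathbf y_l$. That lemma gives the bound on $m$. ∎

## 5 An application to the matrix exponential

We return to $f_t(z)=e^{-tz}$ and rescale so that $T=[1,\tau]$, where $\tau=t_{\max}/t_{\min}$. Constants may now depend on $\tau$ and on the parameter $q$ below.

Geometric convergence with the pole $\sigma=-nq$ is known, with its exact rate [1, 13]. We need only the following crude bound, which we prove directly to make the uniformity in $t$ explicit.

**Lemma 5.1.** *Fix $q>0$. Let $c_k(t)$ be the Chebyshev coefficients of $e^{-tz}$ in the variable $x=(nq-z)/(nq+z)$. Then $\sum_{k>n}|c_k(t)|\le Ce^{-cn}$ uniformly for $t\in[1,\tau]$, with some $c>0$.*

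*Proof.* Substitute $x=(\zeta+\zeta^{-1})/2$ and $\zeta=(1-s)/(1+s)$, so that $z=-nqs^2$. Move the integral for $c_k$ from the imaginary axis to the line $s=\alpha+i\xi$, with $0<\alpha<1$. This gives

$$|c_k(t)|\le\frac2\pi\int e^{tnq(\alpha^2-\xi^2)}\frac{|\zeta|^{k-1}}{|1+s|^2}\,d\xi\qquad(k\ge1).$$

On this line $1-|\zeta|^2=4\alpha/|1+s|^2$. Hence $(1-|\zeta|)|1+s|^2\ge2\alpha$, and

$$\log|\zeta|\le-\frac{2\alpha}{4+\xi^2}\le-\frac\alpha2+\frac{\alpha\xi^2}8.$$

Summing over $k>n$, we get

$$\sum_{k>n}|c_k(t)|\le\frac1{\pi\alpha}\int\exp\Big(n\big[\tau q\alpha^2-\tfrac\alpha2-(q-\tfrac\alpha8)\xi^2\big]\Big)d\xi.$$

Any $\alpha<\min(1,q,1/(4\tau q))$ proves the claim. ∎

**Theorem 5.2.** *Fix $\kappa>1$ and $\tau\ge1$, and put $\ell=\log(1/\varepsilon)$. As $\varepsilon\to0$,*

$$m^*(\varepsilon)=\frac{\Sigma(\varepsilon)}{\log(1/\rho)}+O(\ell\log\ell).$$

*The algorithm of Section 3 attains this with $n=O(\ell)$ and $\sigma=-nq$, for any fixed $q>0$. Furthermore:*

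*(a) If $\tau=1$, then $\Sigma(\varepsilon)=\ell^2/(2\log\omega)+O(\ell)$.*

*(b) If $\tau>1$, then*

$$\frac{\log\tau}{\pi^2}\le\liminf_{\varepsilon\to0}\frac{\Sigma(\varepsilon)}{\ell^2}\le\limsup_{\varepsilon\to0}\frac{\Sigma(\varepsilon)}{\ell^2}\le\frac{\log(8\tau)}{\pi^2}+\frac1{2\log\omega}<\frac{\log\tau}{\pi^2}+0.44.$$

*In particular, (2) holds.*

*Proof.* By Lemma 5.1, the truncated Chebyshev series satisfy the hypothesis of Theorem 2.1 for some $n\asymp\ell$. This gives the first two statements. Part (a) follows from Aptekarev's formula $E_k\sim2\omega^{-k-1/2}$ [2].

**Lower bound in (b).** Fix $\delta>0$. Choose times $1=\tilde t_0<\dots<\tilde t_{k+1}=\tau$ such that the numbers $\tilde t_j+\delta$ form a geometric progression. Its ratio is $e^\Delta$, where

$$\Delta=\frac1{k+1}\log\frac{\tau+\delta}{1+\delta}.$$

Approximants with a fixed denominator lie in a space of dimension $k+1$. So for any $E>E_k$ there is a unit vector $\xi\in\mathbb R^{k+2}$ with $|\sum_j\xi_je^{-\tilde t_jz}|\le\sqrt{k+2}\,E$ on $[0,\infty)$. Square this and integrate against $e^{-2\delta z}$ to obtain

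$$\frac{(k+2)E^2}{2\delta}\ge\sum_{i,j}\frac{\xi_i\xi_j}{\tilde t_i+\tilde t_j+2\delta}\ge\frac{\lambda_{\min}\big[\operatorname{sech}((i-j)\Delta/2)\big]}{2(\tau+\delta)}.$$

By Poisson summation, the symbol of this Toeplitz matrix is

$$\frac{2\pi}\Delta\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi j)}\Delta\ \ge\ \frac{2\pi}\Delta e^{-\pi^2/\Delta}.$$

Letting $k\to\infty$ and then $\delta\to0$ gives $\liminf E_k^{1/k}\ge\exp(-\pi^2/(2\log\tau))$. Summation over $k$ proves the lower bound.

**Upper bound in (b).** Take $q=1$, and let $g_t(x)=e^{-tz}$ with $x=(n-z)/(n+z)$. Then

$$g_t[x,x']=\frac{(n+z)(n+z')}{2n}\int_0^te^{-(t-s)z-sz'}ds=e^{-(t-1)z}g_1[x,x']+R_t(x,x'),$$

where

$$R_t=\frac{n+z}{2n}\int_1^te^{-(t-s)z}F(s,z')\,ds,\qquad F(s,z')=(n+z')e^{-sz'}.$$

To a bounded kernel on $[-1,1]^2$, associate the matrix of its coefficients in the orthogonal basis $2\theta_jU_i(x)T_j(x')$, for $i\ge0$ and $0\le j<n$. The norm of this matrix is at most the supremum of the kernel. Multiplying the kernel by $e^{-(t-1)z}$ multiplies the matrix from the left by a contraction.

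By (6), the matrix of $g_t[x,x']$ differs from $H_t$, padded with zero rows, by at most $\sum_{k>n}|c_k(t)|\le\varepsilon/2$. Stacking over $t_1,\dots,t_n$, we find

$$\|H-H'-H''\|\le\sqrt n\,\varepsilon,\qquad s_k(H')\le\sqrt n\,\big(s_k(H_1)+\varepsilon\big).$$

Here $H'$ comes from the kernels $e^{-(t-1)z}g_1[x,x']$, and $H''$ from the kernels $R_t$. Lemma 2.2 for the single time $t=1$, together with (a), gives

$$h(H')\le\frac{\ell^2}{2\log\omega}+O(\ell\log\ell).$$

For $H''$ we use Zolotarev's bound [3]. For $0<a<b$ there are distinct $z_1,\dots,z_k\in[a,b]$ with

$$\max_{a\le z\le b}\prod_j\Big|\frac{z-z_j}{z+z_j}\Big|\le2\exp\Big(-\frac{\pi^2k}{2\log(4b/a)}\Big).$$

After a shift by $1/2$, this yields a Blaschke product $\beta$ of degree $k$ for the half-plane $\operatorname{Re}s>1/2$. It has simple zeros $p_j\in[1,\tau]$, and on $[1,\tau]$ it satisfies

$$|\beta|\le2e^{-\mu k},\qquad\mu=\frac{\pi^2}{2\log(8\tau)}.$$

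In the closed half-plane $|F(\cdot,z')|\le n+1$. For $s\in[1,\tau]$, apply the residue theorem to

$$\frac{\beta(s)}{2\pi i}\int_{\operatorname{Re}w=1/2}\frac{F(w,z')}{\beta(w)}\,\frac{s\,dw}{w(w-s)}.$$

It shows that $F(s,z')$ lies within $Cne^{-\mu k}$ of a combination of the $F(p_j,z')$ whose coefficients do not depend on $z'$.

Moreover, $\frac{n+z}{2n}\int_1^te^{-(t-s)z}ds\le\tau$. So every $R_t$ is uniformly within $Cne^{-\mu k}$ of a kernel whose dependence on $x'$ lies in one fixed space of dimension $k$. Hence $s_{k+1}(H'')\le Cn^{3/2}e^{-\mu k}$, and

$$h(H'')\le\frac{\ell^2}{2\mu}+O(\ell\log\ell).$$

Rotfel'd's theorem [4, Chapter IV] says that $\sum_k\phi(s_k(\cdot))$ is subadditive for concave $\phi\ge0$ with $\phi(0)=0$. Thus $h(H'+H'')\le h(H')+h(H'')$, and Lemma 2.2 completes the proof. ∎

Table 1 compares these bounds with the straightforward use of the approximants of [13]. If their convergence factor is $G$, they need about $\ell/\log(1/G)$ systems. Solving each system to an accuracy of about $\varepsilon$ gives the a priori count in the last column.

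**Table 1.** Leading coefficient of $\log^2(1/\varepsilon)/\log(1/\rho)$ in the number of products with $A$. The values of $G$ are from [13, Table 1].

| $\tau$ | optimal, attained with residual feedback | $G$ | fixed inner tolerance, $1/\log(1/G)$ |
|---|---|---|---|
| $1$ | $0.2243\ldots$ | $0.41$ | $1.1$ |
| $10$ | between $0.23$ and $0.67$ | $0.49$ | $1.4$ |
| $10^2$ | between $0.46$ and $0.91$ | $0.65$ | $2.3$ |
| $10^3$ | between $0.69$ and $1.14$ | $0.79$ | $4.2$ |
| $10^4$ | between $0.93$ and $1.37$ | $0.87$ | $7.2$ |

## 6 Conclusions

For a preconditioner of fixed quality, we have found the leading term of the worst-case number of products needed for the time-uniform matrix exponential. It is governed by the best approximation errors with free complex poles, yet one concentrated real pole attains it. The location $-nq$ of that pole affects only the lower-order term.

The results concern exact arithmetic, and the lower bound uses matrices of very large dimension and norm. For $\tau>1$, formula (2) is asymptotically exact, but we have evaluated its explicit coefficient only to within $0.44$. We have not optimized the factor $64n^4$ in the inner tolerances, nor tested the algorithm numerically. Its performance at moderate accuracy and under rounding errors remains to be studied. It would also be natural to extend Theorem 2.1 to distinct real poles, in order to treat fractional powers.

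## References

1. J.-E. Andersson. Approximation of $e^{-x}$ by rational functions with concentrated negative poles. *J. Approx. Theory* 32:85–95, 1981.
2. A. I. Aptekarev. Sharp constants for rational approximations of analytic functions. *Sb. Math.* 193:1–72, 2002.
3. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38:1227–1248, 2017.
4. R. Bhatia. *Matrix Analysis*. Springer, 1997.
5. P. B. Borwein. Rational approximations with real poles to $e^{-x}$ and $x^n$. *J. Approx. Theory* 38:279–283, 1983.
6. J. Chee, Y. Cai, V. Kuleshov and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.
7. M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
8. J. van den Eshof and M. Hochbruck. Preconditioning Lanczos approximations to the matrix exponential. *SIAM J. Sci. Comput.* 27:1438–1457, 2006.
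9. E. Frantar, S. Ashkboos, T. Hoefler and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. arXiv:2210.17323, 2022.
10. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39:1115–1193, 1984.
11. G. H. Golub and M. L. Overton. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.* 53:571–593, 1988.
12. A. A. Gonchar and E. A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. *Math. USSR-Sb.* 62:305–348, 1989.
13. S. Güttel and S. Shao. Concentrated real-pole uniform-in-time approximation of the matrix exponential. arXiv:2511.21858, 2025.
14. S. Güttel and S. Shao. Uniform-in-time rational approximation of the matrix exponential with real poles. arXiv:2607.18018, 2026.
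15. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
16. L. Orecchia, S. Sachdeva and N. K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. *STOC*, 2012.
17. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
18. M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
19. V. Simoncini and D. B. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. *SIAM J. Sci. Comput.* 25:454–477, 2003.
20. L. N. Trefethen and M. H. Gutknecht. The Carathéodory–Fejér method for real rational approximation. *SIAM J. Numer. Anal.* 20:420–436, 1983.
21. D. Voiculescu. Limit laws for random matrices and free products. *Invent. Math.* 104:201–220, 1991.
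22. F. Xue and T. Zhang. Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential. arXiv:2609.21028, 2026.
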